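# A Sharp Locality Threshold for Bloom Filter Replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many consecutive bits a lookup must cover in a filter that stores $n$ keys with false positive rate $\epsilon=2^{-r}$ and no false negatives. Pagh, Pagh and Rao showed that $O(r^3)$ bits suffice in expectation if the space is $nr+O(n)$ bits. We determine how far this can be improved as $\epsilon\to0$, for $n\ge r^5$ and universes of size at least $nr/\epsilon$.

- If each lookup is confined to one window of $L$ bits chosen by hashing, there is a sharp threshold at $L^*=\frac{\ln 2}{2}r^2$. For $L\sim\kappa L^*$ with $\kappa>1$, the optimal space of a static filter is $r+2\log_2\frac{\pi/\kappa}{\sin(\pi/\kappa)}+o(1)$ bits per key.
- For $\kappa<1$ the optimal space exceeds $nr$ by a constant factor, which we determine exactly.
- Supporting insertions does not move the threshold.
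- For filters with arbitrary adaptive lookups and space $nr+O(n)$, the leftmost and rightmost bits probed for a stored key can be forced to lie $\Omega(r^2)$ apart in expectation. This is tight.

In all the bounds, computation and truly random hash functions are free, and the hash functions are independent of the data. The main tool is a reduction, in both directions, between filters and the overflow of a queue with a finite buffer.

## 1 Introduction

A filter stores a set $S$ of at most $n$ keys from a universe $[u]$ so that a lookup answers "yes" for every key in $S$, and with probability at most $\epsilon$ for any other key. Write $r=\log(1/\epsilon)$, with logarithms to base 2. For large universes about $nr$ bits are necessary [4]. If a filter uses $(r+\rho)n$ bits, we call $\rho$ its *redundancy*.

A Bloom filter [2] probes $r$ bits at unrelated addresses, which makes poor use of a cache. Pagh, Pagh and Rao [13, Section 5] proposed instead to store hash values in Cleary's linear probing table [5]. They observed that with redundancy $O(1)$, a lookup or insertion involves $O(r^3)$ sequential bits in expectation. We study how short this stretch of memory can be made by any data structure. Earlier work gives the following.

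1. **Space alone.** Static filters can have redundancy $o(1)$ [6, 15]. With insertions and deletions, redundancy $\log e-o(1)$ is necessary as $\epsilon\to0$ [11]. These results place no restriction on where a lookup probes.

2. **Expected locality.** Keeping a linear probing table ordered [1] and storing offsets into it, as quotient filters do [14], shortens the expected scan of a lookup to $O(r^2)$ bits. We know of no earlier lower bound of this order for general filters. A filter need not store its keys as separate items, and it may let its false positive rate rise in crowded regions.

3. **Worst case locality.** Blocked Bloom filters [16] read one block, but lose a constant factor in space. The closest result we know is the homogeneous ribbon filter of Dillinger, Hübschle-Schneider, Sanders and Walzer [8, Theorem 3], which builds on [7]. Tuned to redundancy $O(1)$, it reads one window of $O(r^2)$ cells of $r$ bits each, so again $O(r^3)$ bits.

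We use the following model. A filter has free access to a random string $\omega$ that is independent of the data. Everything that depends on $S$ is kept in an array of $m$ bits. A lookup is given $x$ and $\omega$, and adaptively probes one or more bits of the array. Computation is free, and probabilities are over $\omega$.

The *span* of an operation is the length of the shortest interval containing all bits it accesses. The filter has *window* $L$ if every lookup of $x$ stays within an interval of $L$ addresses determined by $x$ and $\omega$. Throughout, $r$ is an integer tending to infinity, and

$$n\ge r^5,\qquad u\ge nr/\epsilon. \tag{1}$$

Define

$$L^*=\frac{\ln2}{2}\,r^2,\qquad \rho(\kappa)=2\log\frac{\pi/\kappa}{\sin(\pi/\kappa)},\qquad \beta(\kappa)=\sup_{\theta>0}\frac{e^{\theta-\kappa\theta^2/2}-1}{\theta}.$$

Our main result is the following.

**THEOREM 1.1.** *Assume (1), let $L/L^*\to\kappa\in(0,\infty)$, and let $m^*$ be the least size of a static filter with window $L$.*

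*(a) If $\kappa>1$, then $m^*=(r+\rho(\kappa)+o(1))\,n$.*

*(b) If $\kappa\le1$, then $m^*=(\beta(\kappa)+o(1))\,rn$.*

*(c) There is a filter with window $L$ that supports $n$ insertions of distinct keys, each with span $O(r^4)$. It uses at most $(r+\rho(\kappa)+3+o(1))n$ bits if $\kappa>1$, and $(\beta(\kappa)+o(1))rn$ bits if $\kappa\le1$.*

The expression defining $\beta$ is $1+(1-\kappa)\theta/2+O(\theta^2)$, so $\beta(\kappa)>1$ for $\kappa<1$. Also, $\rho(\kappa)\to\infty$ as $\kappa\downarrow1$. Hence bounded redundancy is possible if and only if $\kappa>1$. In the limit, a window of $2L^*$ bits costs about 1.30 extra bits per key, while a window of $L^*/2$ bits costs about 12% extra space.

The threshold has a simple explanation. Crowding forces fingerprints to be shortened by $s$ bits with probability roughly $e^{-2sL/r^2}$, and the false positive rate then grows by a factor $2^s$. The two effects balance at $L=L^*$.

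Our second result concerns expected span, the measure used in [13]. It does not assume a window.

**THEOREM 1.2.** *Assume (1), with $r$ sufficiently large.*

*(a) For every filter with redundancy at most $\rho$, where $0\le\rho\le r/10$, there are a set $S$ and a key $x\in S$ whose lookup has expected span at least $r^2/(65(\rho+3))$.*

*(b) For $1\le\rho\le r$ there is a filter with redundancy $O(\rho)$ in which every lookup has expected span $O(r^2/\rho)$, and $n$ insertions of distinct keys have expected total span $O(nr^2/\rho)$.*

Part (b) is a routine variant of known quotient filters, included to show that (a) is tight. Thus the exponent 3 in [13] can be lowered to 2, with insertions amortized, and no further.

Section 2 solves a problem of sharing bits between neighbouring blocks of keys. Sections 3 and 4 turn the solution into the lower and upper bounds of Theorem 1.1(a,b). Section 5 adds insertions and finds the corresponding threshold for worst case span. Section 6 proves Theorem 1.2.

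Several ingredients come from elsewhere. Our counting argument is a local form of that in [4]. Varying fingerprint lengths with the load appears in [3]. The allocation in Lemma 2.1 is a lexicographically optimal base in the sense of Fujishige [9]. Lemma 2.2 is a discrete form of the classical loss formula for Brownian motion between two barriers [10]. The continuous analogue of our allocation is the taut string around a Wiener process. Lifshits and Podchishchailov [12] found the distribution of its slope, and our level-by-level calculation parallels theirs. We prove what we need of these results directly.

## 2 Sharing bits between blocks

Consider $T$ blocks in a row. Block $j$ holds $N_j$ keys and has capacity $c_j\ge0$. We are also given a number $K>0$. For an interval $I$ of blocks write $N(I)=\sum_{j\in I}N_j$, and similarly for other sequences. An *allocation* $y\in[0,\infty]^T$ gives $y_j$ bits to each key of block $j$. It is *feasible* if

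$$\sum_{j\in I}N_jy_j\le c(I)+K\quad\text{for every interval } I, \tag{2}$$

where $0\cdot\infty=0$. An interval is *tight* if equality holds. We want to minimize $\sum_jN_j2^{-y_j}$. Since

$$2^{-y}=(\ln2)^2\int_0^\infty 2^{-t}(t-y)^+\,dt, \tag{3}$$

we may consider one level $t$ at a time. The *value* of a family $F$ of disjoint intervals is $\sum_{I\in F}(tN(I)-c(I)-K)$. Let $V(t)$ be the largest value of such a family, the empty family included.

**LEMMA 2.1.** *Every feasible $y$ satisfies $\sum_jN_j(t-y_j)^+\ge V(t)$ for all $t\ge 0$. There is a feasible $y^*=y^*(N)$ that attains equality for all $t$, and whose coordinates are all nonincreasing functions of $N$.*

*Proof.* For a feasible $y$ put $y^t_j=\min(y_j,t)$. For any family $F$,

$$\sum_jN_j(t-y_j)^+\ \ge\ \sum_{I\in F}\sum_{j\in I}N_j(t-y^t_j)\ \ge\ \sum_{I\in F}(tN(I)-c(I)-K). \tag{4}$$

This proves the first claim.

To construct $y^*$, raise all coordinates from 0 at unit speed. Whenever an interval becomes tight, freeze all its coordinates. A coordinate that is never frozen gets the value $\infty$.

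If two tight intervals intersect, applying (2) to their union and intersection shows that both are tight. Hence the maximal tight intervals at level $t$ form a disjoint family, which covers exactly the blocks with $y_j^*\le t$. This family gives equality in (4). It also follows from (4) that every family of value $V(t)$ consists of intervals that are tight at level $t$.

For monotonicity, let $N\le N'$, and let $F$ and $F'$ be the respective families of maximal tight intervals at level $t$. Let $F_\cap$ consist of their nonempty pairwise intersections. Let $F_\cup$ be obtained by merging intersecting intervals. The intersection graph of $F$ and $F'$ is a bipartite interval graph, hence a forest, so $|F_\cap|+|F_\cup|=|F|+|F'|$. Comparing the remaining terms block by block gives

$$\mathrm{val}_{N'}(F_\cup)+\mathrm{val}_N(F_\cap)\ge \mathrm{val}_{N'}(F')+\mathrm{val}_N(F).$$

Since $F$ is optimal for $N$, the family $F_\cup$ is optimal for $N'$. So every block frozen by level $t$ for $N$ is also frozen by level $t$ for $N'$. ∎

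For the rest of this section let

$$B=\lceil\sqrt r\,\rceil,\qquad T=\lceil r^{5/2}\rceil,\qquad K=(\kappa+o(1))L^*,\qquad c_j=bB, \tag{5}$$

where $b=\Theta(r)$. Let the $N_j$ be independent Poisson variables of mean $B$. Put $v(t)=\mathbb E V(t)/(TB)$, and note that $v(t)\le t$. By (3) and Lemma 2.1, the optimal cost per key is

$$\Phi:=\frac1{TB}\,\mathbb E\sum_jN_j2^{-y_j^*}=(\ln2)^2\int_0^\infty2^{-t}v(t)\,dt .$$

The function $\ln(1+z)/z=\int_0^1 dx/(1+zx)$ is convex on $(-1,\infty)$ and decreases from $\infty$ to $0$. At $z=0$ it has value 1 and slope $-1/2$. For $t>0$, define $z=z(t)$ by

$$t=b\,\frac{\ln(1+z)}z .$$

**LEMMA 2.2.** *For $t\ne b$,*

$$v(t)\le\frac{b-t}{e^{zK/b}-1}.$$

*If $b=r+O(1)$ and $s\neq0$ is fixed, then $v(b-s)\to s/(2^{\kappa s}-1)$.*

*Proof.* Feed the increments $X_j=tN_j-bB$ into a buffer of size $K$. That is, let $Q_0=0$, and let $Q_j$ be the point of $[0,K]$ nearest to $Q_{j-1}+X_j$. Write

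$$Q_{j-1}+X_j=Q_j+O_j-U_j,$$

where $O_j\ge0$ is the overflow above $K$ and $U_j\ge0$ is the underflow below 0.

We claim that $V(t)=\sum_jO_j$. Every interval has $X(I)\le K+O(I)$, which gives one inequality. For the other, consider the maximal runs of steps without underflow. Each starts with an empty buffer. If a run contains an overflow, its prefix $I$ through the last overflow has $X(I)=K+O(I)$. These prefixes are disjoint and contain all overflows, which proves the claim.

Let $\gamma=z/b$. Then $\mathbb Ee^{\gamma X_j}=\exp(B(e^{\gamma t}-1)-\gamma bB)=1$. Moreover,

$$e^{\gamma(Q_{j-1}+X_j)}=e^{\gamma Q_j}+e^{\gamma K}(e^{\gamma O_j}-1)+(e^{-\gamma U_j}-1).$$

Take expectations, sum over $j$, and use $\sum_j X_j=Q_T+V(t)-\sum_j U_j$. With $\psi(x)=e^x-1-x\ge0$, this gives

$$\gamma(e^{\gamma K}-1)\,\mathbb EV(t)=\gamma TB(b-t)-R, \tag{6}$$

where

$$R=\mathbb E\psi(\gamma Q_T)+\sum_j\mathbb E\big[e^{\gamma K}\psi(\gamma O_j)+\psi(-\gamma U_j)\big]\ge0 .$$

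Since $\gamma(e^{\gamma K}-1)>0$, the upper bound follows.

Now let $b=r+O(1)$ and $t=b-s$. Then $z\sim2s/b$, so $|\gamma|=\Theta(r^{-2})$ and $e^{\gamma K}\to2^{\kappa s}$. The first term on the right of (6) is $\Theta(r)$, so it suffices to show that $R=o(r)$.

The term involving $Q_T$ is $O(1)$. For the other terms we use $O_j,U_j\le|X_j|$. If $N_j\le2B$, then $|\gamma X_j|=O(r^{-1/2})$, so the $j$th summand is $O(r^{-1/2})|\gamma|(O_j+U_j)$. The upper bound gives $\mathbb E\sum_j O_j=O(r^3)$, and hence $\mathbb E\sum_j U_j\le K+\mathbb EV(t)+TB|s|=O(r^3)$. These cases therefore contribute $O(r^{1/2})$.

If $N_j>2B$, the summand is $O(e^{O(N_j/r)})$. By Cauchy–Schwarz and a Poisson tail bound, these cases contribute $Te^{-\Omega(B)}=o(1)$. ∎

**LEMMA 2.3.** *(a) If $\kappa>1$ and $b=r+O(1)$, then*

$$2^b\Phi\ \to\ (\ln2)^2\int_{-\infty}^{\infty}\frac{s\,2^s}{2^{\kappa s}-1}\,ds=2^{\rho(\kappa)}. \tag{7}$$

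*(b) If $\kappa\le 1$ and $b\ge\beta r$ for a fixed $\beta>\beta(\kappa)$, then $\Phi=o(\epsilon)$.*

*Proof.* (a) Substitute $t=b-s$. Lemma 2.2 gives pointwise convergence of $2^sv(b-s)$. To apply dominated convergence we consider three ranges.

- For $0<s<b$, convexity gives $z\ge2s/b$. So $v(b-s)\le s/(2^{\kappa's}-1)$ for a fixed $\kappa'>1$ and all large $r$.
- For $-b\le s<0$, note that $z=-4/5$ corresponds to a value of $t$ between $2b$ and $2.1b$. Convexity then gives $|z|\ge|s|/(2b)$. Using $x/(1-e^{-x})\le1+x$, we get $v(b-s)\le|s|+2b^2/K=|s|+O(1)$.
- The range $s<-b$ contributes $O(b2^{-b})$, because $v(t)\le t$.

To evaluate the integral, expand the denominator as a geometric series on each half-line. The result is

$$\sum_{k\ge1}\frac1{(\kappa k-1)^2}+\sum_{k\ge0}\frac1{(\kappa k+1)^2}=\frac{\pi^2}{\kappa^2\sin^2(\pi/\kappa)},$$

by the identity $\sum_{k\in\mathbb Z}(k+a)^{-2}=\pi^2/\sin^2\pi a$.

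(b) Since $v$ is nonincreasing in $b$, we may take $b=\beta r$. By the definition of $\beta(\kappa)$, the function

$$E(\theta)=\frac{\ln(1+\beta\theta)}\theta+\frac{\kappa\theta}2$$

exceeds 1 on $(0,\infty)$. Its limits at the two ends are $\beta>1$ and $\infty$. So $E\ge1+2\eta$ and $\beta\ge 1+2\eta$ for some fixed $\eta>0$.

The range $t\ge(1+\eta)r$ contributes $o(\epsilon)$ to $\Phi$, because $v(t)\le t$. For smaller $t$, put $\theta=z/\beta$, which is then bounded away from 0. We have $t=r\ln(1+\beta\theta)/\theta$ and $e^{zK/b}=2^{(1+o(1))\kappa\theta r/2}$. By Lemma 2.2,

$$2^{-t}v(t)\le2b\,2^{-(1-o(1))rE(\theta)}\le2b\,\epsilon^{1+\eta}.$$

This range therefore also contributes $o(\epsilon)$. ∎

## 3 From filters to allocations

We now show that every filter with window $L$ implicitly solves the allocation problem. Let $\delta=r^{-3/2}$. By (1) and Chernoff bounds, a Poisson variable of mean at most $(1-\delta)n$ reaches $n$ with probability at most $e^{-r^2/4}$. The same bound holds for the probability that one of mean at least $(1+\delta)n$ is below $n$.

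**A random input.** Let $n'\le(1-\delta)n$. Give each key an independent Poisson number of *points*, with mean $n'/u$, independently of $\omega$. Let $S$ be the set of keys that receive a point. If there are more than $n$ points, call the input *oversized* and let $S=\emptyset$ instead.

For fixed $\omega$, sort the keys by the start of their windows. Lay them out in this order as subintervals of $[0,n')$, each of length $n'/u$. Place every point uniformly in the subinterval of its key. The points then form a Poisson process of rate 1.

Let $A\subseteq[0,n')$ be the part on which lookups answer "yes". For each $S$, the expected number of accepted keys is at most $n+\epsilon u$. By (1),

$$\mathbb E|A|\le(1+1/r)\,\epsilon n'. \tag{8}$$

Given a block length $B$, take $J=\lfloor(1-\delta)n/B\rfloor$ and $n'=JB$. Divide $[0,n')$ into $J$ blocks of length $B$. Let $N_j$ be the number of points in block $j$, and let $2^{-y_j}$ be the fraction of that block lying in $A$. For an oversized input, set all $y_j=0$ instead. Then

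$$\frac1J\sum_j\mathbb E\,2^{-y_j}\le(1+o(1))\,\epsilon. \tag{9}$$

Let $g(x)$ be the start of the window at position $x\in[0,n')$, extended to $n'$ by its last value. Put $c_j=g(jB)-g((j-1)B)$. These capacities depend only on $\omega$ and sum to at most $m$. The windows of an interval $I$ of blocks lie within $c(I)+L$ bits.

**LEMMA 3.1.** *Condition on $\omega$ and on all the $N_j$. For every interval $I$ and every $\sigma>0$, with probability at least $1-2^{-\sigma}$,*

$$\sum_{j\in I}N_jy_j\le c(I)+L+\sigma .$$

*Proof.* The claim is trivial for an oversized input. Otherwise, each possible content $D$ of the $c(I)+L$ bits determines the accepted part of every block $j\in I$. Let $p_j(D)$ be its relative size. The points are independent and uniform within their blocks, so $D$ accepts all points in $I$ with probability $\prod_{j\in I}p_j(D)^{N_j}$.

By a union bound, the probability that this happens for some $D$ whose product is below $2^{-c(I)-L-\sigma}$ is at most $2^{-\sigma}$. The actual content accepts all the points, since there are no false negatives. ∎

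**The lower bound in Theorem 1.1(a).** Suppose that $m\le(r+\rho)n$ for a fixed $\rho$ and infinitely many $r$. Take $B$ and $T$ as in (5), and let

$$K=L+r,\qquad b=\frac{(r+\rho)n}{B(J-T+1)}=r+\rho+o(1).$$

Fix $\omega$ and $t$. For a vector $c$ of $T$ capacities, let $G(c)$ be the expectation of $V(t)$ over the Poisson counts. As an average of maxima of affine functions, $G$ is convex. It is also nonincreasing in each coordinate.

Consider a run of $T$ consecutive blocks, with capacity vector $c$. Given the counts, Lemma 3.1 with $\sigma=r$ shows that $y$ is feasible on this run with probability at least $1-T^2\epsilon$. By Lemma 2.1,

$$\mathbb E\sum_{j\text{ in the run}}N_j(t-y_j)^+\ge(1-T^2\epsilon)\,G(c).$$

Average this over all $J-T+1$ runs. Each coordinate of the average capacity vector is at most $m/(J-T+1)\le bB$. By Jensen's inequality, the average of $G(c)$ is at least $TBv(t)$. In particular, placing the windows unevenly does not help. Each block lies in at most $T$ runs, so

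$$\frac1J\sum_j\mathbb E\,N_j(t-y_j)^+\ge(1-o(1))\,Bv(t).$$

This holds for every $\omega$, and we now average over $\omega$.

Since $y_j\ge0$, we have

$$N_j(t-y_j)^+\le(B+B^{2/3})(t-y_j)^++t\,(N_j-B-B^{2/3})^+ .$$

For $t=O(r)$ the last term has expectation $o(1)$, by a Poisson tail bound. So Lemma 2.2 gives, for each fixed $s\ne0$,

$$\liminf\ \frac1J\sum_j\mathbb E\,(b-s-y_j)^+\ge\frac s{2^{\kappa s}-1}.$$

Multiply by $(\ln2)^22^s$ and integrate over $s$. By Fatou's lemma, (3) and (7),

$$\liminf\ \frac{2^b}J\sum_j\mathbb E\,2^{-y_j}\ge2^{\rho(\kappa)}.$$

By (9) the left side is at most $2^\rho$. Hence $\rho\ge\rho(\kappa)$. ∎

**The lower bound in Theorem 1.1(b).** Below the threshold, rare crowded blocks alone cause too many false positives. Suppose that $m\le\beta_0rn$ for a fixed $0<\beta_0<\beta(\kappa)$ and infinitely many $r$. Fix $\beta\in(\beta_0,\beta(\kappa))$. There is a $\theta>0$ such that, with $z=\beta\theta$ and $\tau=\ln(1+z)/\theta$,

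$$\tau+\kappa\theta/2<1 .$$

Let

$$d=(1+z)\tau-\beta=\frac{(1+z)\ln(1+z)-z}\theta>0,$$

and use blocks of length $B=\kappa r\ln2/(2d)$.

The average capacity is at most $(1+o(1))\beta_0rB$. So for every $\omega$, a constant fraction of the blocks have $c_j\le\beta rB$. For such a block, Stirling's formula shows that $N_j=\lceil(1+z)B\rceil$ with probability

$$e^{-B\theta d-O(\log r)}=2^{-\kappa\theta r/2-O(\log r)}.$$

Given this event, apply Lemma 3.1 with $I=\{j\}$ and $\sigma=1$. Since $L=(d+o(1))rB$, with probability at least $1/2$ we have

$$y_j\le\frac{\beta rB+L+1}{(1+z)B}=(\tau+o(1))\,r.$$

The left side of (9) is therefore at least $2^{-(\tau+\kappa\theta/2+o(1))r}$, a contradiction. ∎

## 4 From allocations to filters

We next realize the allocation $y^*$ with a loss of only $o(1)$ bits per key. Use the parameters (5), with $K=L-\lceil r^{7/4}\rceil$ and with $b$ rounded up so that $bB$ is an integer.

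The filter has $\lceil(1+\delta)n/(TB)\rceil$ *segments* of $T$ blocks each. Every key is hashed to a uniformly random block. Add dummy keys until the total is a Poisson variable whose mean is $B$ times the number of blocks. This couples the block counts with independent Poisson variables of mean $B$ that dominate them, except with probability $e^{-r^2/4}$. We call this the *Poisson coupling*. It is used only in the analysis.

Each segment is built separately. Compute $y^*$ from its counts, and let $\hat y_j$ be $\min(y_j^*,2r)$ rounded down to a multiple of $1/r$. The segment holds a data string $D$ of $TbB+K+2r$ bits. Block $j$ uses the positions

$$W_j=\{(j-1)bB+1,\ \dots,\ jbB+K+2r\}.$$

A header of $O(\log r)$ bits containing $\hat y_j$ is placed just before the first bit of $W_j$.

Let $H$ be an independent random function with values uniform in $[0,1]$. A lookup of a key $x$ in block $j$ answers "yes" if

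$$H(x,D|_{W_j})\le2^{-\hat y_j}.$$

We store a string $D$ that accepts all keys of $S$ in the segment. If there is none, we set all $\hat y_j=0$, so that every lookup in the segment answers "yes".

Including the interleaved headers, a lookup covers $K+O(r^{3/2})\le L$ bits. A segment occupies $TB(b+o(1))$ bits, so by (1) the total space is $(b+o(1))n$.

**LEMMA 4.1.** *For any counts, a suitable $D$ exists with probability at least $1-T^2\epsilon^2$ over $H$.*

*Proof.* Let $Z$ be the number of suitable strings. For independent uniform strings $D$ and $D'$, let $C$ be the set of blocks $j$ such that they agree on $W_j$. Then

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\prod_{j\in C}2^{N_j\hat y_j}.$$

If $i,j\in C$ and $W_i$ meets $W_j$, then all blocks between $i$ and $j$ belong to $C$. So $C$ splits into intervals $I$ for which the sets $W_I=\bigcup_{j\in I}W_j$ are disjoint, with $|W_I|=bB|I|+K+2r$.

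A given family of such intervals arises with probability at most $\prod_I2^{-|W_I|}$. By feasibility, a family of $k$ intervals thus contributes at most $2^{-2rk}$ to the expectation. There are at most $T^2$ intervals, so the ratio is at most $(1+\epsilon^2)^{T^2}$. Finally, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-T^2\epsilon^2$. ∎

For $x\notin S$, the block of $x$ and the values $H(x,\cdot)$ are independent of the array. By Lemma 4.1, the Poisson coupling and the monotonicity of $y^*$, the false positive rate is at most

$$o(\epsilon)+\frac{2^{1/r}}T\sum_j\mathbb E\,2^{-y_j^*(N)},$$

where $N$ now has independent Poisson coordinates. Let $e_j$ be the $j$th unit vector. Monotonicity and the Poisson identity $B\,\mathbb Ef(N+e_j)=\mathbb E\,N_jf(N)$ give

$$B\,\mathbb E\,2^{-y_j^*(N)}\le B\,\mathbb E\,2^{-y_j^*(N+e_j)}=\mathbb E\,N_j2^{-y_j^*(N)}.$$

So the false positive rate is at most $(1+o(1))\Phi+o(\epsilon)$.

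Fix any $\eta>0$. Take $b=r+\rho(\kappa)+\eta$ if $\kappa>1$, and $b=(\beta(\kappa)+\eta)r$ if $\kappa\le1$. By Lemma 2.3, the rate is below $\epsilon$ for large $r$. This completes the proof of Theorem 1.1(a,b).

## 5 A variant with insertions

The construction above searches for $D$ and needs the whole set in advance. To support insertions we keep the segments, blocks and allocation, but store ordinary fingerprints.

Hash each key also to one of $B$ buckets within its block, and to a random bit string. Its *$f$-bit fingerprint* is the prefix of length $f$ of this string. Encode a block bucket by bucket, writing a 1 followed by the fingerprint for each key, and a 0 at the end of each bucket. A block with $N$ keys takes $B+N(f+1)$ bits. A lookup searches its bucket for its fingerprint, so an absent key hashed to this block is accepted with probability at most $N2^{-f}/B$.

Block $j$ uses $f_j=\lfloor\min(y_j^*,2r)\rfloor-1$, so its encoding has at most $B+N_jy^*_j$ bits. If some $y_j^*$ falls below 1, we mark the segment as *abandoned* in all its headers. From then on it answers "yes" to every lookup.

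Give each block a *home* of $(b+1)B$ data bits, and put $K$ spare bits at the end of the segment. The encoding of block $j$ begins at the start of its home or directly after the encoding of block $j-1$, whichever is later. A header of $O(\log r)$ bits, placed before the home, holds this offset and $f_j$.

Let $i\le j$ be the last block whose encoding begins at the start of its home. Applying (2) to $[i,j]$ shows that the encoding of block $j$ ends at most $K$ data bits beyond the end of its home. So lookups have window $K+O(r^{3/2})\le L$, and the space is $(b+1+o(1))n$ bits.

An insertion decodes its segment, which has $O(r^4)$ bits. It then recomputes $y^*$ and writes the segment back. By Lemma 2.1 no $f_j$ increases, so the old fingerprints need only be truncated.

It remains to bound the false positive rate. Both abandonment and $N_j2^{-\min(y_j^*,2r)}$ are monotone in the counts, so we may use the Poisson coupling. If some $y_j^*<1$, then an interval is tight at a level below 1. This interval contains a nonempty block, so $V(2)\ge1$. Since $z(2)\ge b/2$, Lemma 2.2 and Markov's inequality bound the probability of this event by $e^{-\Omega(r^2)}$. Otherwise, $2^{-f_j}\le4\cdot2^{-y_j^*}+4\epsilon^2$.

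The false positive rate is therefore at most $4\Phi+o(\epsilon)$. Taking $b$ larger by 2 than in Section 4 proves Theorem 1.1(c).

This construction also gives the threshold for filters that are restricted only by their worst case span.

**COROLLARY 5.1.** *Assume (1) and fix $\kappa>0$. Filters with redundancy $O(1)$ in which every lookup has span at most $(\kappa/2+o(1))L^*$ exist if and only if $\kappa>1$.*

*Proof.* The first probe of a lookup depends only on $x$ and $\omega$. So worst case span $\Lambda$ implies window $2\Lambda-1$, and necessity follows from Theorem 1.1.

For sufficiency, use the construction above with two changes. First, move each header $\lfloor K/2\rfloor$ data bits to the right. Second, also abandon a segment if some $N_j$ exceeds $r/\sqrt{\log r}$. This has probability $e^{-\Omega(r\sqrt{\log r})}=o(\epsilon)$. Every encoding now has length $o(r^2)$ and begins within $K/2+o(r^2)$ bits of its header. A lookup reads only the header and the encoding. ∎

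## 6 On expected span

**6.1 The lower bound.** If only the expected span is bounded, some lookups may go very far. We therefore count the lookups that leave an interval of the array.

Pad the array so that $m=\lfloor(r+\rho)n\rfloor$. Suppose that every lookup of a stored key has expected span at most $\Lambda$. Use the random input of Section 3 with $n'=(1-\delta)n$, laying out the keys in any order. Put

$$B_0=\Big(\frac r{8(\rho+3)}\Big)^2,\qquad \ell=\lceil(r+\rho)B_0\rceil\le r^3,$$

$$b=\frac{m+\ell-1}{n'},\qquad B=\frac\ell b .$$

Then $r\le b=r+\rho+o(1)$ and $B=(1+o(1))B_0\ge1$.

Let $W$ be chosen uniformly from the $m+\ell-1$ intervals of $\ell$ addresses that meet the array. Let $N$ be the number of points whose lookup makes its first probe in $W$. Let $Z\le N$ be the number of points whose lookup answers "yes" without leaving $W$. We prove three estimates.

*Few lookups leave $W$.* A lookup of span $s$ starts in and then leaves at most $s$ of the intervals. Unless the input is oversized, every point is accepted. Oversized inputs contribute at most $n'e^{-r^2/4}$ to the expected number of points, and each point starts in $\ell$ intervals. Hence

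$$\mathbb E(N-Z)\le(\Lambda+o(1))/b. \tag{10}$$

*Not many more than $\ell/r$ lookups succeed inside $W$.* Fix $\omega$ and $W$. For each possible content $D$ of $W$, let $a_D$ be the measure of the part of $[0,n')$ that is accepted without leaving $W$. The number $Z_D$ of points in this part is Poisson with mean $a_D$, so $\mathbb E\,2^{rZ_D}\le e^{a_D/\epsilon}$.

Let $a$ be the value of $a_D$ for the actual content, and put $Y=rZ-\ell-(a/\epsilon)\log e$. Summing over the at most $2^\ell$ contents gives $\mathbb E\,2^Y\le1$, and hence $\mathbb E\,Y^+\le1$. Each lookup stays inside at most $\ell$ of the intervals. So, averaging over $\omega$ and $W$, (8) gives $\mathbb E\,a\le(1+1/r)\epsilon B$. Thus

$$\mathbb E(Z-\ell/r)^+\le\frac{1+(1+1/r)B\log e}r\le\frac{2.5B}r. \tag{11}$$

*Often more than $\ell/r$ lookups start in $W$.* Given $\omega$ and $W$, the variable $N$ is Poisson. Its mean, averaged over $W$, is $B$. The expectation of a convex function of a Poisson variable is convex in the mean, because its second derivative is an expected second difference. So, for $P$ Poisson with mean $B$,

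$$\mathbb E(N-\ell/r)^+\ge\mathbb E(P-\ell/r)^+\ge\mathbb E(P-B)^+-\frac{B(b-r)}r .$$

The second and fourth central moments of $P$ are $B$ and $B+3B^2\le4B^2$. Hölder's inequality therefore gives $\mathbb E|P-B|\ge\sqrt B/2$, and

$$\mathbb E(N-\ell/r)^+\ge\frac{\sqrt B}4-\frac{B(\rho+o(1))}r. \tag{12}$$

Since $(N-\ell/r)^+\le(N-Z)+(Z-\ell/r)^+$, estimates (10)–(12) yield

$$\frac{\Lambda+o(1)}b\ \ge\ \frac{\sqrt B}4-\frac{B(\rho+3)}r\ =\ (1-o(1))\,\frac r{64(\rho+3)} .$$

As $b\ge r$, this proves Theorem 1.2(a). ∎

**6.2 The upper bound.** Use the layout of Section 5 with $B=\lceil r/\rho\rceil$, the same $T$, and fingerprints of fixed length $r+1$. There are $\lceil(1+\delta)n/(TB)\rceil$ segments. Each home has $B+(B+1)(r+2)$ bits, which is room for $B+1$ keys. In place of the spare bits, append to each segment $2r$ blocks that receive no keys.

The offset of block $j$ is $(r+2)Q_j$, where

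$$Q_1=0,\qquad Q_{j+1}=(Q_j+N_j-B-1)^+ .$$

Abandon a segment if some $Q_j$ exceeds $2rB$. Until then its encodings fit in the segment, and headers of $O(\log r)$ bits suffice. The redundancy is $O(1+r/B)=O(\rho)$.

For Poisson counts we have $\mathbb E\,e^{(N_j-B-1)/B}\le1$. Each $Q_j$ with $j\le T+1$ is a maximum of partial sums of these increments, read backwards. The maximal inequality for nonnegative supermartingales gives $\Pr[Q_j>q]\le e^{-q/B}$. The offsets of the appended blocks are no larger than that of block $T+1$.

So $\mathbb E\,Q_j\le B$, and a segment is abandoned with probability $o(\epsilon)$. By the Poisson coupling, the false positive rate is at most $\epsilon/2+o(\epsilon)$. A lookup in block $j$ has span $O(r(Q_j+N_j+1))$. This has expectation $O(rB)$ whether or not the key is stored, since the key itself adds 1 to $N_j$ and does not affect $Q_j$.

An insertion in block $j$ increases $Q_{j+1},\dots,Q_{j+k}$ by one each, for some $k\ge0$, and leaves $Q_{j+k+1}=0$. It accesses only the homes and headers of blocks $j,\dots,j+k$, so its span is $O((k+1)rB)$. The sum of $k$ over all insertions is at most the sum of the last stored values $Q_j$ over all $O(n/B)$ blocks, which has expectation $O(n)$. Marking abandoned segments costs $O(nr)$ in total. The expected total span is thus $O(nrB)$, which proves Theorem 1.2(b). ∎

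## 7 Conclusion

Under assumption (1), a filter with bounded redundancy needs lookups of span $\Omega(\log^2(1/\epsilon))$, even in expectation. For a single hashed window the threshold is $\frac{\ln2}2\log^2(1/\epsilon)$ bits. We have found the optimal static space to within $o(n)$ bits above this threshold, and to within a factor $1+o(1)$ below it. The lower bounds do not limit the cache performance of filters that read two distant regions, or that consult a separate index depending on the data.

Our constructions assume truly random hash functions, and the one in Section 4 uses exhaustive search. It is open whether redundancy $\rho(\kappa)+o(1)$ can be reached with explicit hash functions and a fast construction. Another open problem is the effect of deletions. A truncated fingerprint cannot be lengthened when its neighbours leave, so the required window may then depend on the number of updates.
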